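\documentclass[12pt]{iopart}

\usepackage{iopams}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\tto}{\rightsquigarrow}

\begin{document}

\title[Elementary proof of the typical reconstruction limit]{An elementary proof of the typical reconstruction limit of compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the reconstruction of an $N$-dimensional vector with about $\rho N$ non-zero elements from $\alpha N$ Gaussian linear constraints by $L_p$-norm minimization. Kabashima, Wadayama and Tanaka obtained the critical rate $\alpha_c(\rho)$ for $p=0,1,2$ by the replica method; for $p=1$ it is the weak threshold of Donoho and Tanner. We give a short, self-contained proof. Above $\alpha_c(\rho)$ the reconstruction is exact, and below it the mean square error is bounded away from zero, in both cases except with exponentially small probability. The case $p=1$ rests on one inequality for the effect of adding a single constraint, which is proved by integrating over the exterior of a plane polygon in two ways. No Gaussian comparison theorem, kinematic formula or analysis of an iterative algorithm is needed.
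\end{abstract}

\maketitle

\section{Introduction}

{\em Compressed sensing} seeks to recover a sparse signal $\bx^0\in\mR^N$ from $\by=F\bx^0$, where $F$ is a known $P\times N$ matrix and $P<N$. The {\em $L_p$-reconstruction} is the scheme
\begin{equation}
\mbox{minimize } \|\bx\|_p \ \mbox{ subject to } F\bx=\by ,
\label{Lp}
\end{equation}
where $\|\bx\|_p=\sum_i|x_i|^p$ for $p>0$ and $\|\bx\|_0$ counts the non-zero elements of $\bx$. If a fraction $\rho$ of the elements of $\bx^0$ is non-zero, how large must $\alpha=P/N$ be for eq.~(\ref{Lp}) to return $\bx^0$ for a typical Gaussian matrix? Kabashima, Wadayama and Tanaka \cite{KWT} answered this question for $p=0,1,2$ with a critical rate $\alpha_c(\rho)$, using the non-rigorous replica method.

The difficulty lies in the case $p=1$, for which we know of four kinds of rigorous proof. Donoho and Tanner \cite{Donoho,DT} count the faces of a projected cross-polytope, which requires the asymptotics of internal and external angles. The second approach \cite{RV,Stojnic1,CRPW,Stojnic2,TOH} combines convex duality with Gordon's min-max comparison theorem for Gaussian processes \cite{Gordon}. The third \cite{ALMT,MT} uses the kinematic and Steiner formulas for cones, together with concentration of intrinsic volumes. The fourth \cite{BLM,Chen} determines the large system limit of an iterative algorithm, and applies to many non-Gaussian matrices as well. The second and third are the shortest, but each has a substantial general theorem at its core.

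The purpose of this Letter is to replace that core with a calculation in polar coordinates. We impose the constraints one at a time. A single step involves only two Gaussian vectors, the new constraint and a test direction, and is therefore a problem in the plane. The only limit theorem used is Chernoff's bound for sums of independent variables. The proof also covers the criterion of \cite{KWT}, which tolerates asymptotically vanishing errors and thus demands a stronger statement on the failure side than the absence of exact recovery.

Several ingredients are borrowed. The splitting of a Gaussian vector in eq.~(\ref{split}) is standard in this subject \cite{Stojnic1,CRPW,ALMT}, as is the certificate of optimality \cite{Fuchs}. Applying one estimate to both the kernel and the row space of $F$ is a form of the polarity argument of \cite{Stojnic2} and \cite[Remark 2.9]{ALMT}; Chen et al.\ \cite{Chen} pair the two spaces with the two parts of eq.~(\ref{split}) just as we do. For closed convex cones, eq.~(\ref{miss}) below can also be deduced from the conic Crofton formula \cite{ALMT} and \cite[Proposition 4.6]{MT}. Studying a convex set through its low-dimensional Gaussian images goes back to Tsirelson \cite{Tsirelson}, and our dissection of the exterior of a polygon is that of Mamikon's sweeping tangents \cite{Mamikon}. What appears to be new is the direct proof of the one-step inequality (\ref{step}) and its use in place of the theories above.

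\section{Problem setting}

The elements $x_i^0$ are independent and identically distributed (i.i.d.), and each is non-zero with probability $\rho\in(0,1]$. The distribution of the non-zero values is arbitrary. The entries of $F$ are i.i.d.\ Gaussian variables of mean zero and variance $N^{-1}$, independent of $\bx^0$. We let $N\to\infty$ with $P/N\to\alpha$. When $P\ge N$, the constraints alone almost surely determine $\bx^0$, so the proofs will assume $P<N$. We write $S$ for the support of $\bx^0$, $s_i$ for the sign of $x_i^0$, and $|\cdot|$ for the Euclidean norm of a vector or the size of a set.

An event holds {\em typically} if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$. We write $X_N\tto x$ if, for each $\epsilon>0$, typically $|X_N-x|<\epsilon$. Continuous functions of finitely many such quantities converge in the same sense. Chernoff's bound states that $N^{-1}\sum_{i=1}^N Y_i\tto\mE Y_1$ for i.i.d.\ variables with $\mE e^{c|Y_1|}<\infty$ for some $c>0$.

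We say that the reconstruction {\em succeeds} if $\bx^0$ is typically the only solution of eq.~(\ref{Lp}). We say that it {\em fails} if there is a constant $d>0$ such that, typically, every solution $\widehat{\bx}$ has mean square error
\begin{equation}
N^{-1}|\widehat{\bx}-\bx^0|^2\ge d .
\label{MSE}
\end{equation}

For failure it suffices to count sign errors. Put
\begin{equation}
W(\bx)=\{i\in S: s_ix_i\le 0\}.
\label{wrong}
\end{equation}
Given $\eta>0$, choose $b>0$ with $\Pr(0<|x_1^0|<b)<\eta/2$. Typically, at most $\eta N/2$ indices have $0<|x_i^0|<b$. Since $|x_i-x_i^0|\ge|x_i^0|$ for $i\in W(\bx)$, it follows that typically, for all $\bx$,
\begin{equation}
|W(\bx)|\ge\eta N \quad\Longrightarrow\quad N^{-1}|\bx-\bx^0|^2\ge b^2\eta/2 .
\label{signs}
\end{equation}

\section{Analysis}

Success and failure for $p=1$ will both be proved by showing that a random subspace contains a non-zero vector of a suitable convex cone. This section gives a criterion for that event.

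Let $\bg$ and $\ba$ be standard Gaussian vectors in $\mR^N$, independent of each other and of everything else, and fix $\lambda>0$. For a convex subset $K$ of the unit ball with $0\in K$, define
\begin{equation}
h_K(\bg)=\sup_{\bu\in K}\bg\cdot\bu ,\qquad
Z(K)=\mE_{\bg}\, e^{-\lambda h_K(\bg)^2/2}.
\end{equation}
The key fact is that, when such a $K$ is a polytope,
\begin{equation}
\mE_{\ba}\, Z(K\cap\ba^\perp)\le\sqrt{1+\lambda}\;Z(K).
\label{step}
\end{equation}
The unit ball of a $k$-dimensional subspace has $Z=(1+\lambda)^{-k/2}$, so eq.~(\ref{step}) says that one random constraint costs at most one dimension. To see where it comes from, map $K$ to the plane by $\bu\mapsto(\bg\cdot\bu,\ba\cdot\bu)$. Then $h_{K\cap\ba^\perp}(\bg)$ is the point at which the positive horizontal axis leaves the image, and $h_K(\bg)$ is the position of its right vertical tangent. Sweeping the exterior of the image by rays from the origin gives the left-hand side of eq.~(\ref{step}), and sweeping it by tangent rays gives the right-hand side. The complete proof is in \ref{derivation}.

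We draw two consequences. The first concerns many constraints. Let $V$ be a uniformly distributed subspace of codimension $m$. Then, for any convex subset $K$ of the unit ball with $0\in K$,
\begin{equation}
\Pr\left(K\cap V=\{0\}\right)\le(1+\lambda)^{m/2}Z(K).
\label{miss}
\end{equation}
Indeed, $V$ is distributed as the intersection of $m$ independent copies of $\ba^\perp$. If $K$ is a polytope, so are its sections, and $m$ applications of eq.~(\ref{step}) give $\mE Z(K\cap V)\le(1+\lambda)^{m/2}Z(K)$. This implies eq.~(\ref{miss}) because $Z\ge0$ and $Z(\{0\})=1$. For general $K$, let $K_n$ be the convex hull of $0$ and the first $n$ points of a dense sequence in $K$. If $K\cap V=\{0\}$, then $K_n\cap V=\{0\}$; and $Z(K_n)\to Z(K)$ by bounded convergence. Hence eq.~(\ref{miss}) passes to the limit.

The second consequence is the form in which we use eq.~(\ref{miss}).

\medskip\noindent
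{\bf Criterion.} {\em Let $C\ni0$ be a convex cone, which may depend on $\bx^0$. Let $V$ be a uniformly distributed subspace of codimension $m$, independent of $\bx^0$, with $m/N\to\mu$. Suppose that a vector $\bu=\bu(\bx^0,\bg)$ typically lies in the closure of $C$, and that
\begin{equation}
\frac{\bg\cdot\bu}{N}\tto\xi>0,\qquad
\frac{|\bu|^2}{N}\tto\zeta>0,\qquad
\frac{\xi^2}{\zeta}>\mu .
\end{equation}
Then $V$ typically contains a non-zero vector of $C$.}
\medskip

To prove this, let $K$ be the intersection of $C$ with the unit ball, and choose $\beta$ with $\mu<\beta<\xi^2/\zeta$. Typically $h_K(\bg)\ge\bg\cdot\bu/|\bu|\ge\sqrt{\beta N}$, say except with probability $e^{-cN}$. Take $\lambda=c$ in eq.~(\ref{miss}) and average over $\bx^0$. Since $1+c\le e^c$ and $m\le N$,
\begin{eqnarray}
\Pr\left(C\cap V=\{0\}\right)&\le& e^{cm/2}\left(e^{-c\beta N/2}+e^{-cN}\right)\nonumber\\
&\le& e^{-c(\beta N-m)/2}+e^{-cN/2},
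\end{eqnarray}
which is exponentially small.

\section{Results}

Let $\varphi(t)=e^{-t^2/2}/\sqrt{2\pi}$ and $H(t)=\int_t^\infty\varphi(z)\,dz$. For $t\ge0$ put
\begin{equation}
B(t)=\rho+2(1-\rho)H(t),\qquad
\Delta(t)=tB(t)-2(1-\rho)\varphi(t).
\label{BDelta}
\end{equation}
Since $\Delta(0)\le0$ and $\Delta'=B\ge\rho$, the function $\Delta$ has exactly one zero $\tau\ge0$ and is positive for $t>\tau$.

\medskip\noindent
{\bf Theorem.} {\em The $L_p$-reconstruction succeeds for $\alpha>\alpha_c(\rho)$ and fails for $\alpha<\alpha_c(\rho)$, where}
\begin{equation}
\alpha_c(\rho)=\left\{
\begin{array}{ll}
\rho, & p=0,\\
\rho+2(1-\rho)H(\tau), & p=1,\\
1, & p=2.
\end{array}\right.
\label{limit}
\end{equation}

These are the limits of \cite{KWT}. For $p=1$, the result there is expressed through a variable $\widehat{\chi}$. With $t=\widehat{\chi}^{-1/2}$, the equation for that variable\footnote{In the version of \cite{KWT} that we consulted, the factor multiplying the Gaussian density in this equation is printed as $\widehat{\chi}^{-1/2}$ and should be $\widehat{\chi}^{1/2}$. For $\rho=1/2$, the printed form gives the critical condition $t\varphi(t)-H(t)=1/2$, which has no solution. The corrected form gives $\tau\simeq0.4363$ and $\alpha_c\simeq0.8313$, the value reported there.} reads $\alpha=B(t)+t\Delta(t)$, and the stability condition reads $\alpha>B(t)$, that is, $t>\tau$. As $(B+t\Delta)'=2\Delta$, such a $t$ exists exactly when $\alpha>B(\tau)$, in agreement with eq.~(\ref{limit}). We now prove the theorem for each $p$.

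\subsection{$p=0$}

Let $\alpha>\rho$, so that typically $|S|<P$, and condition on such an $\bx^0$. Consider an index set $J\ne S$ with $|J|\le|S|$. It omits some $i\in S$. The columns of $F$ indexed by $J$ span a proper subspace of $\mR^P$, whereas $\by$ has a density given all columns except the $i$th. Hence, almost surely, no solution of $F\bx=\by$ is supported in any of these finitely many sets $J$. The columns indexed by $S$ are almost surely linearly independent, so $\bx^0$ is the only minimizer.

Let $\alpha<\rho$. Some $P$ columns span the range of $F$, so every minimizer $\widehat{\bx}$ has at most $P$ non-zero elements. Typically, then, $|W(\widehat{\bx})|\ge|S|-P\ge(\rho-\alpha)N/2$, and eq.~(\ref{signs}) gives failure.

\subsection{$p=1$}

The directional derivative of the cost at $\bx^0$ is the convex, positively homogeneous function
\begin{equation}
\ell(\bu)=\sum_{i\in S}s_iu_i+\sum_{i\notin S}|u_i| .
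\end{equation}
For a fixed $t>0$, split $\bg=\bv+\bw$ by setting
\begin{equation}
w_i=\left\{
\begin{array}{ll}
ts_i, & i\in S,\\
\mbox{the point of $[-t,t]$ nearest to $g_i$}, & i\notin S.
\end{array}\right.
\label{split}
\end{equation}
Each of $\bg\cdot\bv$, $\ell(\bv)$ and $|\bg|^2$ is a sum of $N$ i.i.d.\ terms of size $O(1+g_i^2)$. Chernoff's bound and the integrals $\int_t^\infty z(z-t)\varphi(z)\,dz=H(t)$ and $\int_t^\infty(z-t)\varphi(z)\,dz=\varphi(t)-tH(t)$ give
\begin{equation}
\frac{\bg\cdot\bv}{N}\tto B,\qquad
\frac{\bg\cdot\bw}{N}\tto 1-B,\qquad
\frac{\ell(\bv)}{N}\tto-\Delta ,
\label{lln1}
\end{equation}
where $B$ and $\Delta$ are evaluated at $t$. By construction $\bv\cdot\bw=t\,\ell(\bv)$, so also
\begin{equation}
\frac{|\bv|^2}{N}\tto B+t\Delta,\qquad
\frac{|\bw|^2}{N}\tto 1-B+t\Delta .
\label{lln2}
\end{equation}
The row space and the kernel of $F$ are uniformly distributed subspaces, of codimensions $N-P$ and $P$. We apply the criterion to the first with $\bw$, and to the second with $\bv$.

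\medskip\noindent
{\em Success.} Let $\alpha_c<\alpha\le1$ and take $t=\tau$, which is positive because $B(\tau)=\alpha_c<1=B(0)$. Let $C$ be the convex cone of non-negative multiples of the vectors $\bu$ satisfying
\begin{equation}
u_i=s_i\quad(i\in S),\qquad |u_i|<1\quad(i\notin S).
\label{certificate}
\end{equation}
The vector $\bw$ lies in the closure of $C$, and eqs.~(\ref{lln1}) and (\ref{lln2}) give $\xi=\zeta=1-\alpha_c>1-\alpha$. By the criterion, the row space typically contains a vector $\bu$ satisfying eq.~(\ref{certificate}). Every $\bx$ with $F\bx=\by$ then obeys
\begin{equation}
\|\bx\|_1\ge\bu\cdot\bx=\bu\cdot\bx^0=\|\bx^0\|_1 ,
\end{equation}
and the inequality is strict unless $\bx$ is supported in $S$. Since $\alpha>\alpha_c\ge\rho$, the columns indexed by $S$ are typically linearly independent. Thus equality forces $\bx=\bx^0$.

\medskip\noindent
{\em Failure.} Let $\alpha<\alpha_c$. The ratio $B^2/(B+t\Delta)$ equals $\alpha_c$ at $t=\tau$, so we can fix $t>\tau$ at which it exceeds $\alpha$. There $\Delta>0$. Choose $0<\epsilon<\Delta/\sqrt{B+t\Delta}$ and consider the convex cone
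\begin{equation}
C=\{\bu:\ \ell(\bu)+\epsilon\sqrt{N}\,|\bu|\le0\}.
\end{equation}
By eqs.~(\ref{lln1}) and (\ref{lln2}), typically $\bv\in C$, and $\xi^2/\zeta=B^2/(B+t\Delta)>\alpha$. By the criterion, there is typically a unit vector $\bu$ with $F\bu=0$ and $\ell(\bu)\le-\epsilon\sqrt N$.

Let $\widehat{\bx}$ be any minimizer and put $W=W(\widehat{\bx})$. The right derivative of $|\widehat{x}_i+ru_i|$ at $r=0$ equals $s_iu_i$ for $i\in S\setminus W$, and is at most $|u_i|$ for all other $i$. The sum of these derivatives is non-negative, since $\widehat{\bx}+r\bu$ satisfies the constraints. Therefore
\begin{equation}
0\le\ell(\bu)+2\sum_{i\in W}|u_i|\le-\epsilon\sqrt N+2\sqrt{|W|}.
\end{equation}
Thus $|W|\ge\epsilon^2N/4$, and eq.~(\ref{signs}) gives failure.

\subsection{$p=2$}

Only $\alpha<1$ needs attention. The error $\bx^0-\widehat{\bx}$ is the orthogonal projection of $\bx^0$ onto the kernel of $F$. By rotational invariance, given $\bx^0\ne0$, the ratio $|\widehat{\bx}-\bx^0|^2/|\bx^0|^2$ is distributed as $\sum_{i>P}g_i^2/|\bg|^2\tto1-\alpha>0$. Eq.~(\ref{signs}) with $\bx=0$ and $\eta=\rho/2$ shows that $N^{-1}|\bx^0|^2$ typically exceeds a positive constant. Hence the reconstruction fails, and the theorem is proved.

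\section{Summary and discussion}

We have proved the three reconstruction limits of \cite{KWT}, with exponentially small exceptional probabilities and for every distribution of the non-zero elements. The same limits apply whether one demands exact recovery or only a vanishing mean square error. They include $\alpha_c(\rho)=\rho$ for $p=0$, where the replica symmetric solution was found to be unstable. The theorem also holds for the rotationally invariant ensembles considered in \cite{KWT} (see \ref{ensembles}).

Two remarks concern $p=1$. First, if the signal has finite variance, the mean square error for $\alpha>\alpha_c$ vanishes even when averaged over all samples, including atypical ones. Indeed, every minimizer has $|\widehat{\bx}-\bx^0|\le2\|\bx^0\|_1\le2\sqrt N|\bx^0|$. The exceptional event in the proof of success depends only on $F$ and the signs $s_i$, and the conditional mean of $|\bx^0|^2$ given these is $O(N)$. The average is therefore $O(Ne^{-cN})$. Second, eqs.~(\ref{lln1}) and (\ref{lln2}) hold for any deterministic signals with $|S|/N\to\rho$, as one sees by summing over $S$ and its complement separately. The same proof thus gives the weak threshold for a fixed signal: exact recovery above $\alpha_c$, and a positive fraction of sign errors below it.

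Our argument locates the transition; it does not evaluate the replica free energy in the failure phase. It also relies on rotational invariance. The universality of the $L_1$ limit for non-Gaussian independent entries, which is mentioned in the discussion of \cite{KWT}, is a separate result, for which we refer to \cite{BLM,Chen,OT}.

\appendix

\section{Proof of eq.~(\ref{step})}
\label{derivation}

Let $\bu_1,\ldots,\bu_n$ be the vertices of $K$, and let $G$ be the $2\times N$ matrix with rows $\bg$ and $\ba$. The polygon $Q=GK$, possibly degenerate, is the convex hull of the points $\bq_j=G\bu_j$ and contains the origin. Put $\be_\theta=(\cos\theta,\sin\theta)$ and $\be'_\theta=(-\sin\theta,\cos\theta)$. We treat the integral
\begin{equation}
I=\int_{\mR^2\setminus Q}e^{-\lambda|\bz|^2/2}\,d\bz
\end{equation}
in two ways.

First, let $R(\theta)=\max\{r\ge0:r\be_\theta\in Q\}$. Polar coordinates about the origin give
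\begin{equation}
I=\frac1\lambda\int_0^{2\pi}e^{-\lambda R(\theta)^2/2}\,d\theta .
\label{radial}
\end{equation}

Second, let $M_j(\theta)$ be $1$ if $\bq_j$ maximizes $\be_\theta\cdot\bq$ over $\bq\in Q$, and $0$ otherwise. Every $\bz\notin Q$ lies on a tangent ray, in the sense that $\bz=\bq_j+r\be'_\theta$ with $r>0$ and $M_j(\theta)=1$. To see this, note that the vectors $\bz-\bq_1,\ldots,\bz-\bq_n$ lie in an open half-plane whose boundary passes through the origin. Take one that points farthest counterclockwise, say $\bz-\bq_j$, and write it as $r\be'_\theta$. All of these vectors then have arguments in $(\theta-\pi/2,\theta+\pi/2]$, so $\be_\theta\cdot\bq_k\le\be_\theta\cdot\bz=\be_\theta\cdot\bq_j$ for every $k$, as required. Polar coordinates about each $\bq_j$ now give
\begin{equation}
I\le\int_0^{2\pi}\sum_{j=1}^n M_j(\theta)\int_0^\infty e^{-\lambda|\bq_j+r\be'_\theta|^2/2}\,r\,dr\,d\theta .
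\label{tangent}
\end{equation}

We average eqs.~(\ref{radial}) and (\ref{tangent}) over $G$. Its distribution is invariant under rotations of the plane, so the averaged integrands do not depend on $\theta$, and we may set $\theta=0$. In eq.~(\ref{radial}),
\begin{equation}
R(0)=\max\{\bg\cdot\bu:\bu\in K,\ \ba\cdot\bu=0\}=h_{K\cap\ba^\perp}(\bg).
\end{equation}
In eq.~(\ref{tangent}), almost surely just one $j$ has $M_j(0)=1$. It corresponds to the vertex $\bu_*$ that maximizes $\bg\cdot\bu$, and $\bq_j+r\be'_0=(h_K(\bg),\,\ba\cdot\bu_*+r)$. Hence
\begin{equation}
\fl
\frac1\lambda\,\mE_{\ba}Z(K\cap\ba^\perp)\le
\mE_{\bg}\left[e^{-\lambda h_K(\bg)^2/2}\int_0^\infty\mE_{\ba}\,e^{-\lambda(\ba\cdot\bu_*+r)^2/2}\,r\,dr\right].
\label{averaged}
\end{equation}
The vertex $\bu_*$ depends only on $\bg$. Given $\bg$, the variable $\ba\cdot\bu_*$ is therefore Gaussian with mean zero and variance $|\bu_*|^2\le1$. With $\kappa=1+\lambda|\bu_*|^2$, the integral in eq.~(\ref{averaged}) equals
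\begin{equation}
\int_0^\infty\frac{e^{-\lambda r^2/(2\kappa)}}{\sqrt\kappa}\,r\,dr=\frac{\sqrt\kappa}{\lambda}\le\frac{\sqrt{1+\lambda}}{\lambda}.
\end{equation}
This proves eq.~(\ref{step}).

\section{Extension to rotationally invariant ensembles}
\label{ensembles}

Suppose that $F$ is independent of $\bx^0$ and that $F^{\rm T}F=ODO^{\rm T}$, where $D$ is diagonal of rank $P$ and $O$ is a uniformly distributed orthogonal matrix independent of $D$. Then $\ker F=O\ker D$ is a uniformly distributed subspace of codimension $P$, as it is for a Gaussian matrix. The feasible set of eq.~(\ref{Lp}) is $\bx^0+\ker F$. Consequently, $\bx^0$ and the set of minimizers have the same joint distribution as in the Gaussian case, and the theorem holds with no condition on the non-zero eigenvalues. If $D$ has rank $P$ only with probability tending to one, we condition on that event and add the probability of its complement to the exceptional probabilities.

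\end{document}
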